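# Confidence Sequences for the Smallest Stratum Effect: Sharp Worst-Case Length and a (log n)³ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order, the shortest worst-case length of an anytime-valid confidence sequence for the smallest, the largest or any other ranked risk difference among $K$ strata. We assume independent strata with $n$ pairs of binary outcomes each, and an error level $\alpha\le 0.1$. Optimality is shown when $\log(K/\alpha)$ is small compared with $n^{1/4}$. For the smallest effect and fixed $\alpha$, the optimal length is
$$\max\Big\{2\sqrt{\log\log n},\ \sqrt{\log\log n+\log K}\Big\}\Big/\sqrt n .$$
An explicit sequence attains this length, and no sequence improves its constant uniformly over the sample sizes up to $n$. To first order, up to $(\log n)^3$ strata therefore cost no more than one. Taking the minimum of separately computed stratum e-processes loses a factor as large as $3/2$, and so does every method whose lower limit is monotone in the data. For the median effect and $K\ge\log n$, anytime validity has no first-order cost in worst-case length. Coverage holds at all sample sizes, while the gains in length are asymptotic.

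## 1 INTRODUCTION

A treatment that helps on average may still harm one subpopulation, so a monitored trial may need to report the effect in its worst stratum. Turner and Grünwald (2023, Section 3.2) give a confidence sequence for this quantity. Its lower limit inverts the minimum of $K$ stratumwise e-processes. Its upper limit combines evidence across strata by multiplication, averaging or switching. They compare these options by simulation. We ask how short any such sequence can be.

There are three familiar costs: $\log(1/\alpha)$ for the confidence level, $\log K$ for not knowing which stratum is worst, and $\log\log n$ for continuous monitoring. A union bound pays the monitoring cost at both ends of the interval and adds the cost of the strata at one end.

We show that this is wasteful. The cost $\log K$ arises only if many strata look nearly as bad as the worst one, and on exactly those data the monitoring cost at the other end can be dropped. Section 2 turns this observation into an explicit confidence sequence for an effect of any rank. Section 3 proves a matching lower bound and shows that the minimum of separately computed e-processes cannot reach it.

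**Setting.** Stratum $k\in[K]$ has an infinite sequence of blocks. A block holds one Bernoulli$(\theta_{a,k})$ control outcome and one Bernoulli$(\theta_{b,k})$ treatment outcome. All outcomes are independent. Write $\delta_k=\theta_{b,k}-\theta_{a,k}$, and order these effects as $\delta_{(1)}\le\dots\le\delta_{(K)}$. The target is $\delta_{(r)}$ for a given rank $r$, and we put $r'=K-r+1$.

Let $\hat\delta_k$ be the empirical risk difference in the first $n$ blocks of stratum $k$. The inequality of Hoeffding (1963) gives, for $x\ge0$ and either sign,
$$P_\theta\big(\pm\sqrt n\,(\hat\delta_k-\delta_k)>x\big)\le e^{-x^2}.\tag{1}$$

Throughout, $\alpha\le1/10$, the letter $C$ denotes universal constants, and
$$A=\log(1/\alpha),\qquad R=\log K,$$
$$L(n)=\log(3+\lfloor\log_2n\rfloor),\qquad H(n)=A+R+L(n).$$
Thus $L(n)=\log\log n+O(1)$ for $n\ge2$.

**Confidence Sequences.** A confidence sequence (CS) is a sequence of data-dependent sets that, under every $\theta$, all contain the target with probability at least $1-\alpha$. The length of a set is its diameter, taken to be $0$ if the set is empty.

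Our construction allows blocks to arrive in any order, even one that depends on outcomes. It then uses the first $n$ blocks of each stratum, where $n$ is the smallest current stratum count. Our lower bounds need only arrival in *rounds* of one block per stratum. We write $\mathrm{CS}_n$ for the set reported after $n$ rounds.

**Related Work.** For one mean, confidence sequences go back to Darling and Robbins (1967), and Howard et al. (2021) give modern iterated-logarithm constructions. Farrell (1964) and Duchi and Haque (2024) prove lower bounds of that order. For simultaneous coverage of many coordinates, Shihab and Habib (2026) obtain the order $\log K+\log\log n$ within a class of methods. The effects studied here concern leading constants, which statements about orders do not resolve.

For extreme means, Kaufmann et al. (2018) sharpen the anytime upper bound on a minimum by pooling subsets of arms. De la Pena et al. (2026) give an anytime lower bound on a maximum. These bounds test intersection nulls. Our gain is at the opposite end, where the null is a union and the standard tool is the intersection–union test (Berger, 1982).

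At fixed $n$, intervals for the largest mean go back at least to Saxena and Tong (1969). Other ranks correspond to partial conjunction hypotheses (Benjamini and Heller, 2008). The intersection–union test has optimality properties among monotone tests (Laska and Meisner, 1989). Non-monotone improvements exist (Berger, 1989), although their merit is disputed (Perlman and Wu, 1999). In our problem non-monotonicity gives no first-order gain in worst-case length at fixed $n$, but it does under continuous monitoring.

Two ideas in the proofs are borrowed. The error budget may be spent differently for each parameter value, as in Yu and Hoff (2018). The lower bounds use the truncated second-moment method of sparse detection (Ingster and Suslina, 2003).

## 2 A CONFIDENCE SEQUENCE THAT COUNTS NEIGHBOURS

We update the interval on a grid $\mathcal N$ of sample sizes. Call $[2^j,2^{j+1})$ the $j$-th *octave*, for $j\ge0$. Both $L$ and $H$ are constant on an octave. With $G_j=\lfloor H(2^j)\rfloor$, the grid points of octave $j$ are those integers
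$$\lceil2^j(1+g/G_j)\rceil,\qquad g=0,\dots,G_j-1,$$
that lie in it. Between grid points we keep the last interval, and before the first we report $[-1,1]$. Put
$$\kappa=\log(4H^3),\qquad B=\sqrt{H+\kappa}.$$

**The union-bound interval.** If $\hat\delta_{(r)}$ exceeds $\delta_{(r)}$ by some amount, then one of the $r$ lowest strata is overestimated by at least that amount. By (1), symmetry and the summation bound (6) in the appendix,
$$\left[\hat\delta_{(r)}-\sqrt{\frac{A+\log r+L+\kappa}{n}},\ \ \hat\delta_{(r)}+\sqrt{\frac{A+\log r'+L+\kappa}{n}}\right]\tag{2}$$
is a CS. This is the benchmark that we improve.

**Counting neighbours.** At $n\in\mathcal N$, count the estimates just below and just above the one of rank $r$:
$$N^-=\#\{p\le r:\ \hat\delta_{(p)}\ge\hat\delta_{(r)}-3B/\sqrt n\},$$
$$N^+=\#\{p\ge r:\ \hat\delta_{(p)}\le\hat\delta_{(r)}+3B/\sqrt n\}.$$
Both counts include $p=r$. Define
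$$t^-=\sqrt{A+\log N^-+\frac{L}{N^+}+\kappa},\qquad t^+=\sqrt{A+\log N^++\frac{L}{N^-}+\kappa},$$
and report
$$\left[\hat\delta_{(r)}-\frac{1+t^-}{\sqrt n},\ \ \hat\delta_{(r)}+\frac{1+t^+}{\sqrt n}\right].\tag{3}$$
Computing (3) requires only sorting the $K$ estimates. Its length is governed by
$$\Psi(L)=\max\Big\{2\sqrt{A+L},\ \ \sqrt A+\sqrt{A+L+R},\ \ \sqrt{A+\log r}+\sqrt{A+\log r'}\Big\}.\tag{4}$$

**Theorem 2.1.** *For all $K$, $r$ and $\alpha\le1/10$, and any order of arrival, (3) is a CS for $\delta_{(r)}$. For all data, when the smallest stratum count is $n\ge1$, its length is at most*
$$\frac{\Psi(L(n))+C\sqrt{\log H(n)}}{\sqrt n}.$$

Since $\sqrt H\le\Psi\le2\sqrt H$, the remainder is of lower order as soon as any of $n$, $K$ or $1/\alpha$ tends to infinity.

To see why $L$ may be divided by $N^+$, take $r=1$ and suppose that $N^+$ strata look nearly worst. They may really be tied at the current resolution $1/\sqrt n$. The lower limit then fails only if all of them are overestimated at once, so they share the monitoring cost.

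Otherwise a true gap of roughly $1/\sqrt n$ lies among them. A fixed gap matches the resolution during only a few octaves, so there is almost no monitoring cost to pay. The data need not tell us which explanation is right. In the terminology of Turner and Grünwald this is a form of cross-talk, and it needs no assumption that the strata are alike. Proofs of all theorems are in the appendix.

## 3 LOWER BOUNDS

A fixed-$n$ interval becomes a CS if we report $[-1,1]$ at all other times. A lower bound that includes a monitoring cost must therefore involve several sample sizes. Call $n_1<\dots<n_T$ a *schedule* if
$$n_{i+1}\ge2n_i\ \text{ for all } i<T,\qquad n_1\ge H_T^2,\qquad\text{where } H_T=A+R+\log T.$$

### 3.1 Arbitrary confidence sequences

**Theorem 3.1.** *Let $\alpha\le1/10$. For every CS for $\delta_{(r)}$ and every schedule, there are $i$ and $\theta$ such that, with $P_\theta$-probability at least $2/3$, the length of $\mathrm{CS}_{n_i}$ is at least*
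$$\frac{\Psi(\log T)-C\sqrt{\log H_T}}{\sqrt{n_i}}.$$

The theorem covers sequences with data-dependent lengths. Each term of (4) comes from one configuration:

1. The target stratum is isolated, and both ends pay for monitoring.
2. The target stratum lies just outside a large tied group. One end must allow that it is a member of the group that fluctuated at an unknown time.
3. The target stratum lies between two tied groups and could belong to either.

Let $W(n)$ be the infimum of all $w$ for which some CS has length at most $w/\sqrt{n'}$ after $n'$ rounds, for all data and all $1\le n'\le n$.

**Corollary 3.2.** *If $\alpha\le1/10$ and $n\ge H(n)^4$, then $|W(n)-\Psi(L(n))|\le C\sqrt{\log H(n)}$.*

### 3.2 The minimum of e-processes

Now let $r=1$. Call a CS *stratumwise* if
$$\mathrm{CS}_n\supseteq U_n\cap\bigcup_k\mathrm{CS}^k_n,$$
where the sets on the right satisfy two conditions:

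- $\mathrm{CS}^k$ is a level-$\alpha$ CS for $\delta_k$ that uses only the data of stratum $k$.
- $P_\theta(\delta\in U_n)\ge1-\alpha$ for all $n$, all $\theta$ and all $\delta\le\delta_{(1)}$.

The values not rejected by the two one-sided tests of Turner and Grünwald have this form when no cross-talk is used. This holds for each of their combination methods, with or without running intersections. It also holds if their stratum e-processes are replaced by any others that use only their own stratum.

Call a CS *monotone* if $\inf\mathrm{CS}_n$ is nondecreasing in each treatment outcome and nonincreasing in each control outcome. A monotone CS may share information between strata. For $r=1$, the interval (2) is both stratumwise and monotone. Define
$$\Phi(L)=\sqrt{A+L}+\sqrt{A+L+R}.\tag{5}$$

**Theorem 3.3.** *For a CS for $\delta_{(1)}$ that is stratumwise or monotone, Theorem 3.1 holds with $\Phi$ in place of $\Psi$. Corollary 3.2 also holds with $\Phi$ if $W(n)$ is restricted to either class.*

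So (2) is first-order optimal within both classes. The interval (3) belongs to neither in general. Moving other estimates down towards the worst one can increase $N^+$ and thereby raise its lower limit.

For fixed $\alpha$ and $K=(\log n)^{\beta+o(1)}$ with $\beta>0$, the optimal worst-case lengths are as follows, to first order and in units of $\sqrt{\log\log n/n}$.

| Target | Procedures | Optimal length |
|---|---|---|
| Effect in one given stratum | all CSs | $2$ |
| Minimum | all CSs | $\max\{2,\sqrt{1+\beta}\}$ |
| Minimum | stratumwise or monotone CSs | $1+\sqrt{1+\beta}$ |
| Minimum | fixed-$n$ intervals | $\sqrt\beta$ |
| Median | all CSs | $2\sqrt{\max\{1,\beta\}}$ |
| Median | fixed-$n$ intervals | $2\sqrt\beta$ |

The first row is the case $K=1$. The fixed-$n$ rows follow from Theorem 3.1 with $T=1$ and a union bound over strata. For the median we used
$$\sqrt A+\sqrt{A+L+R}\le2\sqrt{A+\max\{L,R\}}.$$

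The minimum is as cheap as a single effect exactly when $\beta\le3$. Because $\Psi\ge\max\{2\sqrt{A+L},\sqrt{A+L+R}\}$, we always have $\Phi\le\frac32\Psi$. The ratio tends to $3/2$ at $\beta=3$, which corresponds to a factor $9/4$ in sample size. For the median, the optimal CS matches the optimal fixed-$n$ interval once $\beta\ge1$.

### 3.3 Tied strata

For fixed $K$ and $\alpha$, the worst-case lengths of (2) and (3) agree to first order. Their lower limits still differ when several strata share the smallest effect.

**Theorem 3.4.** *Let $r=1$, $\alpha\le1/10$ and $1\le q\le K$, and let blocks arrive in rounds.*

*(a) Fix $K$, $\alpha$ and a $\theta$ at which exactly $q$ strata attain the minimum. As $n\to\infty$, the CS (3) satisfies*
$$\sqrt{n/\log\log n}\ \big(\delta_{(1)}-\inf\mathrm{CS}_n\big)\to1/\sqrt q\quad\text{in probability.}$$

*(b) For every CS and every schedule there are an $i$ and such a $\theta$ for which, with probability at least $2/3$,*
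$$\delta_{(1)}-\inf\mathrm{CS}_{n_i}\ge\frac{\sqrt{A+\log T}-C\sqrt{\log H_T}}{\sqrt{q\,n_i}}.$$
*If the CS is stratumwise or monotone, this holds with $\sqrt{n_i}$ in the denominator.*

The lower limit of (3) must guard against one bad stratum. Even so, to first order it performs as if the $q$ tied strata had been pooled. In the worst case over such $\theta$, stratumwise and monotone methods lose a factor $\sqrt q$ in this margin.

## 4 CONCLUSION AND FUTURE WORK

The optimal worst-case length for a ranked stratum effect is given by the three-term maximum (4). The minimum of separately computed e-processes can be improved by a factor of up to $3/2$ relative to the best method of its kind, and by no more. Any first-order improvement requires giving up monotonicity.

These results describe leading terms. At typical trial sizes $\kappa$ is larger than $L$, and we do not claim that (3) is then shorter than existing intervals. The construction also uses the worst-case Bernoulli variance and ignores surplus blocks in the larger strata. It remains open to reduce the remainder and to find the analogue of (4) for unequal variances and arrival rates.

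## S1 PROOFS

### S1.1 Proof of Theorem 2.1

**Two sums over the grid.** Octave $j$ has at most $H$ grid points, and on it $H\ge\log(10(j+3))>3.4$. Hence
$$\sum_{n\in\mathcal N}e^{-L-\kappa}\le\frac14\sum_{j\ge0}\frac1{(j+3)\log^2(10(j+3))}\le\frac1{4\log20}<\frac1{11}.\tag{6}$$

For $\Delta\ge0$, let $\mathcal N_\Delta=\{n\in\mathcal N:1<\sqrt n\,\Delta\le5B(n)\}$. We claim that
$$\sum_{n\in\mathcal N_\Delta}e^{-\kappa}\le\frac{0.9}4.\tag{7}$$
Suppose that $\mathcal N_\Delta$ is nonempty, and let $j_0$ be the first octave that meets it. Then $\Delta^2>2^{-j_0-1}$.

Since $H>3.4$, we have $B^2=H+\log4+3\log H\le2.56H$. If octave $j_0+i$ meets $\mathcal N_\Delta$, then on that octave $2^{i-1}<25B^2\le64H$, so $H>2^{i-7}$. Each octave contributes at most $1/(4H^2)$ to the sum. The claim follows from
$$\frac9{3.4^2}+\sum_{i\ge9}4^{7-i}<0.9.$$

**A crude event.** Fix $\theta$. At $n\in\mathcal N$, put
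$$g_k=\sqrt n(\delta_k-\delta_{(r)}),\qquad z_k=\sqrt n(\hat\delta_k-\delta_{(r)}).$$
Let $\mathcal E$ be the event that $|z_k-g_k|\le B$ for all $k$ and all $n\in\mathcal N$. By (1) and (6),
$$P_\theta(\mathcal E^c)\le\sum_{n\in\mathcal N}2Ke^{-H-\kappa}\le2\alpha/11.$$
On $\mathcal E$ the order statistics also satisfy $|z_{(p)}-g_{(p)}|\le B$ for all $p$. In particular $z_{(r)}\le B$.

**The lower limit.** At each grid point define the deterministic quantities
$$u=\#\{p\ge r:g_{(p)}\le1\},\qquad J=\#\{p\le r:g_{(p)}\ge-B\},$$
$$S=\{k:-B\le g_k\le1\}.$$
Here $u,J\ge1$ and $|S|=J+u-1$. For $t\ge0$, let $D_n(t)$ be the event that at least $u$ strata in $S$ have $z_k-g_k>t$. Independence of the strata and (1) give
$$P_\theta(D_n(t))\le\binom{J+u-1}{u}e^{-ut^2}\le\big(Je^{-t^2}\big)^u.\tag{8}$$

Suppose that $\mathcal E$ holds and the lower limit fails at $n$, which means $z_{(r)}>1+t^-$. There are $r-1+u$ strata with $g_k\le1$, and at most $r-1$ strata have $z_k<z_{(r)}$. So at least $u$ strata have both $g_k\le1$ and $z_k>1+t^-$. On $\mathcal E$ these strata lie in $S$. Thus $D_n(t^-)$ occurs.

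Moreover $N^-\ge J$. Indeed, if $p\le r$ and $g_{(p)}\ge-B$, then $z_{(p)}\ge-2B\ge z_{(r)}-3B$. We now replace $t^-$ by a deterministic threshold, in two cases.

*Case $N^+\le u$.* The event $D_n\big(\sqrt{A+\log J+L/u+\kappa}\big)$ occurs. By (8), its probability is at most
$$e^{-u(A+\kappa)-L}\le\alpha e^{-L-\kappa}.$$
By (6), these probabilities sum over the grid to at most $\alpha/11$.

*Case $N^+>u$.* The rank $r+u$ exists and is counted in $N^+$. Therefore
$$1<g_{(r+u)}\le z_{(r+u)}+B\le z_{(r)}+4B\le5B.$$
This says that $n\in\mathcal N_{\Delta_u}$, where $\Delta_u=\delta_{(r+u)}-\delta_{(r)}$. In addition, $D_n\big(\sqrt{A+\log J+\kappa}\big)$ occurs, and by (8) its probability is at most $\alpha^ue^{-\kappa}$. Group the grid points by their value of $u$. By (7), the total probability is at most
$$\sum_{u=1}^{K-r}\alpha^u\sum_{n\in\mathcal N_{\Delta_u}}e^{-\kappa}\le\frac{\alpha}{1-\alpha}\cdot\frac{0.9}4\le\frac\alpha4.$$

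**Coverage.** Changing the sign of every effect exchanges $r$ with $r'$ and $N^-$ with $N^+$. The same bounds therefore hold for the upper limit. The probability of any failure is at most
$$\frac{2\alpha}{11}+2\Big(\frac\alpha{11}+\frac\alpha4\Big)<\alpha.$$
All these events are defined on the $K$ sequences of blocks, so the order of arrival plays no role.

**Length.** Call a count $N^\pm$ *small* if it is at most $H$, and *large* otherwise. A small count has $\log N^\pm\le\log H$. A large count has $L/N^\pm\le1\le\log H$. We always have $N^-\le r$ and $N^+\le r'$. Up to an added $2\sqrt{\kappa+2\log H}$, the sum $t^-+t^+$ is thus bounded as follows.

| $N^-$ | $N^+$ | Bound |
|---|---|---|
| small | small | $2\sqrt{A+L}$ |
| small | large | $\sqrt A+\sqrt{A+L+\log r'}$ |
| large | small | $\sqrt{A+L+\log r}+\sqrt A$ |
| large | large | $\sqrt{A+\log r}+\sqrt{A+\log r'}$ |

Every entry is at most $\Psi(L)$, which proves the length bound on the grid.

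For general $n$ in octave $j$, the last grid point $\bar n\le n$ lies in the same octave, and $n\le(1+1/G_j)\bar n$. Hence $\sqrt{n/\bar n}\le1+1/H$. Since $\Psi\le2\sqrt H$, this factor is absorbed in the remainder. ∎

### S1.2 A lemma for the lower bounds

Fix a schedule and write $H=H_T$. We may assume that $H$ exceeds a large universal constant. For bounded $H$, a large $C$ makes all the claimed lower bounds negative, and they then hold trivially or by coverage.

Keep every $\lceil2\log_2H\rceil$-th sample size, starting with the first. Relabel the retained sizes as $n_1,\dots,n_M$, and put $n_0=0$. Then
$$n_{i-1}/n_i\le H^{-2},\qquad n_i\ge H^2,\qquad\log M\ge\log T-\log H.\tag{9}$$

For $d\in[-\frac12,\frac12]^K$, let $P_d$ be the law with $\theta_{a,k}=(1-d_k)/2$ and $\theta_{b,k}=(1+d_k)/2$. Its vector of effects is $d$. Set $\gamma=H^{-1/4}$ and
$$x(s)=\max\Big\{0,\sqrt{\log(s/\alpha)}-50\Big\},\qquad1\le s\le MK.$$
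Then $x(s)\le\sqrt H$, and so $x(s)/\sqrt{n_i}\le H^{-1/2}\le\gamma$.

**Lemma S1.** *Consider a CS for any real function $\psi(d)$. Let $I\subseteq[M]$ be nonempty, and let $\Gamma_1,\dots,\Gamma_J$ be disjoint sets of $q$ strata each. Put $x=x(|I|J)$ and fix a sign. Suppose that $|d_k|\le2\gamma$ for all $k\in\bigcup_l\Gamma_l$. Obtain $d^{i,l}$ from $d$ by moving each coordinate in $\Gamma_l$ by $x/\sqrt{qn_i}$, in the direction of that sign. Then*
$$\frac1{|I|J}\sum_{i\in I}\sum_{l=1}^JP_{d^{i,l}}\big(\psi(d)\notin\mathrm{CS}_{n_i}\big)\le\alpha+0.003.$$

*Proof.* For $x=0$ this is the coverage guarantee, so let $x>0$.

Take two effects in $[-3\gamma,3\gamma]$ at distance $\Delta$. The corresponding success probabilities differ by $\Delta/2$, and between them the Bernoulli Fisher information is at most $4/(1-9\gamma^2)$. Under its numerator, the log-likelihood ratio of one block therefore has
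$$\text{mean}\le\frac{\Delta^2}{1-9\gamma^2}\le(1+10\gamma^2)\Delta^2,\qquad\text{variance}\le\frac{2\Delta^2}{(1-9\gamma^2)^2}\le3\Delta^2.$$

Let $Q^{i,l}$ be the law under which blocks $n_{i-1}+1,\dots,n_i$ of the strata in $\Gamma_l$ follow $d^{i,l}$, while all other blocks follow $d$. On the first $n_i$ rounds, the Kullback–Leibler divergence of $P_{d^{i,l}}$ from $Q^{i,l}$ is at most $2x^2n_{i-1}/n_i\le2/H$. By Pinsker's inequality, replacing $P_{d^{i,l}}$ by $Q^{i,l}$ in the claim changes each probability by at most $H^{-1/2}$.

Put $\Lambda_{i,l}=dQ^{i,l}/dP_d$. Under $Q^{i,l}$, its logarithm has mean at most $x^2+10\gamma^2x^2\le x^2+10x$ and variance at most $3x^2$. With $h=x^2+50x$, Chebyshev's inequality gives
$$Q^{i,l}(\log\Lambda_{i,l}>h)\le3/1600.$$

Let $Z$ be the average of the $|I|J$ variables $\Lambda_{i,l}\mathbf 1\{\log\Lambda_{i,l}\le h\}$. They depend on disjoint sets of blocks, so they are independent under $P_d$. Each has mean at most $1$ and second moment at most $e^h$. Hence
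$$\mathbf E_dZ\le1,\qquad\operatorname{Var}_dZ\le\frac{e^h}{|I|J}.$$

Let $F$ be the event that the CS ever excludes $\psi(d)$, so that $P_d(F)\le\alpha$. By Cauchy–Schwarz,
$$\frac1{|I|J}\sum_{i,l}Q^{i,l}(F)\le\frac3{1600}+\mathbf E_d[Z\mathbf 1_F]\le\frac3{1600}+\alpha+\sqrt{\frac{\alpha e^h}{|I|J}}.$$
Since $\log(|I|J/\alpha)=(x+50)^2\ge h+2500$, the last term is at most $e^{-1250}$. Adding $H^{-1/2}$ proves the lemma. ∎

**Random centres.** Below, $i$ is uniform on $[M]$ and $c$ is independent and uniform on $[-\gamma,\gamma]$. Probabilities are averaged over these choices.

We will apply the lemma conditionally on a shifted centre $c'=c+\epsilon_i$, where $|\epsilon_i|\le H^{-1/2}$. The law of $(c',i)$ is within total variation distance $H^{-1/2}/(2\gamma)\le0.002$ of the law of $(c,i)$. We may thus treat $c'$ as uniform and independent of $i$, at an added error of $0.002$. Each application of the lemma then bounds an exclusion probability by $\alpha+0.005\le0.105$.

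### S1.3 Proofs of Theorem 3.1 and Corollary 3.2

By exchanging the two treatment groups we may assume $r\le r'$, so that $r'\ge K/2$. Take $\psi(d)=d_{(r)}$. For each of three random configurations we exhibit two values, each excluded from the CS with probability at most $0.105$.

**Configuration 1.** One fixed stratum has effect $c$. Of the others, $r-1$ have effect $-1/2$ and $K-r$ have effect $1/2$.

For either sign, move the distinguished stratum to $c'=c\pm x(M)/\sqrt{n_i}$. The resulting vector $d$ depends only on $c'$ and has $\psi(d)=c'$. Lemma S1 with $I=[M]$ and $J=q=1$ bounds the probability of excluding $c'$. The two values are $2x(M)/\sqrt{n_i}$ apart.

**Configuration 2.** A fixed set of $r-1$ strata has effect $-1/2$. One of the other $r'$ strata, chosen uniformly and independently, has effect $c$. The rest have effect $c'=c+x(Mr')/\sqrt{n_i}$.

Moving the chosen stratum up to $c'$ gives a vector $d$ that depends only on $c'$ and has $\psi(d)=c'$. Apply the lemma with $I=[M]$ and $J=r'$ singletons.

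Moving the chosen stratum down gives a vector with target $c-x(1)/\sqrt{n_i}$. For this value, condition on all the random choices and apply the lemma with $I=\{i\}$ and $J=q=1$. The two values are $(x(1)+x(Mr'))/\sqrt{n_i}$ apart.

**Configuration 3.** Use only the sample size $n_1$. Partition the strata uniformly at random into sets of sizes $r-1$, $1$ and $r'-1$. Give them the effects $-x(r)/\sqrt{n_1}$, $0$ and $x(r')/\sqrt{n_1}$, respectively.

Condition on the union of the first two sets. The middle stratum is then uniform among these $r$ strata. Moving it down to join the first set gives a fixed vector with target $-x(r)/\sqrt{n_1}$. Apply the lemma with $I=\{1\}$ and $J=r$ singletons.

Conditioning instead on the union of the last two sets treats the value $x(r')/\sqrt{n_1}$, with $J=r'$. The two values are $(x(r)+x(r'))/\sqrt{n_1}$ apart.

**Conclusion.** In each configuration, the CS contains both values with averaged probability at least $0.79$. Some realization of the random choices does at least as well as the average. Finally, (9) and $r'\ge K/2$ give
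$$\max\{2x(M),\ x(1)+x(Mr'),\ x(r)+x(r')\}\ge\Psi(\log T)-C\sqrt{\log H}.$$
This proves Theorem 3.1. ∎

For Corollary 3.2, the upper bound follows from Theorem 2.1 because $L$, $H$ and $\Psi$ are nondecreasing.

For the lower bound, take the powers of two in $[\sqrt n,n]$. Put $j=\lfloor\log_2n\rfloor$. Since $n\ge3.4^4$, we have $j\ge7$, and the number $T$ of these powers satisfies $(j+3)/3\le j/2\le T\le j+3$. Thus
$$L(n)-\log3\le\log T\le L(n).$$
These sizes form a schedule because $\sqrt n\ge H(n)^2\ge H_T^2$. Theorem 3.1 now gives the claim. ∎

### S1.4 Proof of Theorem 3.3

We first prove a claim that is also used for Theorem 3.4. Suppose that a stratum $k$, chosen independently of $(c,i)$, has effect $c$, and that all other effects lie in $[c,1/2]$. Put $v=c-x(M)/\sqrt{n_i}$. If the CS is stratumwise or monotone, then
$$P\big(\inf\mathrm{CS}_{n_i}\le v\big)\ge0.795.\tag{10}$$

Suppose first that the CS is stratumwise. The law of $\mathrm{CS}^k$ does not depend on the other strata. The argument of Configuration 1, applied to $\mathrm{CS}^k$ with $\psi(d)=d_k$, gives $P(v\notin\mathrm{CS}^k_{n_i})\le0.105$. Since $v\le\delta_{(1)}$, we also have $P(v\notin U_{n_i})\le0.1$. Outside these two events $v\in\mathrm{CS}_{n_i}$, which proves (10).

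Suppose next that the CS is monotone. Raise all the other effects to $1/2$. Couple the two samples so that treatment outcomes can only increase and control outcomes can only decrease. This cannot lower $\inf\mathrm{CS}_{n_i}$. The raised vector is Configuration 1 with $r=1$, under which $v\in\mathrm{CS}_{n_i}$ with probability at least $0.895$. So (10) holds again.

Now use Configuration 2 with $r=1$. It excludes the value $c+x(MK)/\sqrt{n_i}$ with probability at most $0.105$. Together with (10), the length is at least
$$\frac{x(M)+x(MK)}{\sqrt{n_i}}\ge\frac{\Phi(\log T)-C\sqrt{\log H}}{\sqrt{n_i}}$$
with averaged probability at least $0.69>2/3$. Fixing a suitable realization proves the first assertion.

The second assertion follows as in Corollary 3.2, with (2) supplying the upper bound. ∎

### S1.5 Proof of Theorem 3.4

**(a)** Here $N^-=1$. The estimates of the $q$ tied strata are within $O_P(n^{-1/2})$ of $\delta_{(1)}$, and the other estimates converge to strictly larger values. Since $B\to\infty$ and $B/\sqrt n\to0$, we have $N^+=q$ with probability tending to one. Also $A+\kappa=o(L)$. On the grid, therefore,
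$$\sqrt n\,\big(\delta_{(1)}-\inf\mathrm{CS}_n\big)=\sqrt{L/q}+o_P(\sqrt L).$$
This extends to all $n$ because $\bar n/n\to1$.

**(b)** Give $q$ fixed strata the effect $c$ and all others the effect $1/2$. Move the $q$ strata together to $c'=c-x(M)/\sqrt{qn_i}$. Lemma S1, with $I=[M]$ and one group of size $q$, shows that $c'\in\mathrm{CS}_{n_i}$ with averaged probability at least $0.895$. For a stratumwise or monotone CS, apply (10) to the same configuration instead. In both cases, fix a suitable realization of $(c,i)$ and use (9). ∎
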